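# A Short Proof of Identifiability for the Hidden Compact Representation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden compact representation model of Cai, Qiao, Zhang, Zhang and Hao, a categorical cause acts on its effect only through a grouping of its values. Their identifiability result says that, under a mild condition, the reverse direction has no such grouping, needs more parameters, and asymptotically receives a lower BIC score. We give a short, self-contained proof of all three assertions. Its statistical part is a single inequality, obtained from $\log(1+u)\le u$ by completing a square, which disposes of underfitting and overfitting reverse models together. It requires no formula for the maximum likelihood estimator, no expansion of the likelihood and no limit theorem, and it allows cells of probability zero. It also accounts for the sampling error that the original argument leaves out.

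## 1 Introduction

Any joint distribution of two variables factorizes in both orders, so observations can separate cause from effect only if the mechanism is restricted. Linear models with non-Gaussian noise [Shimizu *et al.*, 2006] and additive noise models [Hoyer *et al.*, 2009] supply such restrictions for numerical data. For unordered categories, Cai *et al.* [2018] proposed the Hidden Compact Representation (HCR) model $X\to Y'\to Y$, in which $Y'=f(X)$ has fewer values than $X$. They fit the model in both directions and compare the fits by the Bayesian Information Criterion (BIC) [Schwarz, 1978]. The same asymmetry orients edges in staged tree models [Leonelli and Varando, 2023; Leonelli, 2026].

The identifiability result of Cai *et al.* [2018] is a chain of three theorems. The first two are brief observations about the table of joint probabilities. The difficulty lies in the third, which says that BIC prefers the causal direction. Its original proof replaces fitted parameters by true ones and a sample sum by its expectation, and concludes that the causal likelihood is asymptotically at least the reverse one. For fitted models the inequality goes the other way, because the reverse model without grouping reproduces the empirical table exactly (see Section 4). A complete proof must bound this advantage. It must also rule out the reverse models that fit badly but pay a smaller penalty.

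We know of two ways to obtain a complete proof from earlier work. One is to invoke the consistency of BIC for curved exponential families [Haughton, 1988], as Duarte and Solus [2021] do for context-specific models. This moves the work into a general theorem with regularity conditions, and zero cells need separate attention. The other, which is the simplest we know, is the direct argument used for context trees and partitions of Markov states [Csiszár and Talata, 2006; García and González-López, 2010]. It starts from the closed form of the maximized likelihood and then runs two asymptotic analyses. Models that are too small are excluded by the law of large numbers and the strict log-sum inequality. Models that are too large are excluded by a chi-square bound on relative entropy and an estimate of the fluctuations of the counts.

Our proof never evaluates a maximized likelihood. It compares an *arbitrary* table $Q$ with the true table $P$. The log-likelihood of $Q$ exceeds that of $P$ by at most a random term that does not depend on $Q$, minus a misfit term that is not random. Every comparison between models then becomes deterministic, and the only probability calculation left is the variance of a binomial count. Bounding a log-likelihood ratio through the square root of the density ratio is a classical device; see van de Geer [1993] and, closest to our use, the likelihood ratio inequalities of Gassiat [2002] and Gassiat and van Handel [2013]. Lemma 1 below is a finite-table version of that device, in which half of the misfit term is kept.

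This note thus provides 1) a proof of the BIC theorem in which one inequality replaces the closed-form likelihood and both asymptotic analyses, 2) a lower bound on the score difference that holds for every sufficiently large sample, and 3) the resulting identifiability, both in probability and almost surely. The two structural theorems are proved as well, so that nothing is imported, but the observations behind them belong to Cai *et al.* [2018].

## 2 Hidden Compact Representation Model

Let $X$ and $Y$ have finitely many values, $|X|$ and $|Y|$ in number, each of positive probability. We regard their joint distribution $P$ as a table with rows $x$ and columns $y$. Individual cells may be zero. We assume $|Y|\ge2$, as the original statement implicitly does: for constant $Y$, both directions have $|X|-1$ parameters and Theorem 2 fails.

A grouping $Y'=f(X)$ defines a forward model, and a grouping $X'=g(Y)$ defines a reverse model:

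$$
\begin{aligned}
M_f&=\{Q:\ Q(x,y)=a(x)\,b(y\mid f(x))\}, & d_f&=|X|-1+|Y'|(|Y|-1),\\
\tilde M_g&=\{Q:\ Q(x,y)=a(y)\,b(x\mid g(y))\}, & \tilde d_g&=|Y|-1+|X'|(|X|-1).
\end{aligned}\tag{1}
$$

Here $a$ ranges over distributions, $b$ ranges over conditional distributions, and $d_f,\tilde d_g$ are the numbers of parameters. Thus $P\in M_f$ means $P(Y|X)=P(Y|Y')$, and $P\in\tilde M_g$ means $P(X|Y)=P(X|X')$. Up to relabeling there are finitely many groupings. Each model is compact, being a continuous image of a product of simplices.

Draw $m$ independent observations from $P$, and let $n(x,y)$ be the cell counts. Cells with $P(x,y)=0$ are empty with probability one, and we consider only such samples. The log-likelihood of a table is $\mathcal L(Q)=\sum_{x,y}n(x,y)\log Q(x,y)$, with $0\log0=0$. The BIC scores are

$$
\mathcal L^*(M_f)=\max_{Q\in M_f}\mathcal L(Q)-\frac{d_f}{2}\log m,\qquad
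\mathcal L^*(\tilde M_g)=\max_{Q\in\tilde M_g}\mathcal L(Q)-\frac{\tilde d_g}{2}\log m. \tag{2}
$$

The decision rule outputs $X\to Y$ when $\max_f\mathcal L^*(M_f)>\max_g\mathcal L^*(\tilde M_g)$. Like the original theorems, ours concern these scores, and not the greedy search used to approximate their maxima.

## 3 Identifiability

Theorems 1–3 are numbered as in Cai *et al.* [2018]. We begin with the two facts about the table $P$.

**Theorem 1.** *Suppose that*

> *A1. for no two values $y_1\ne y_2$ are the functions $x\mapsto P(y_1|x)$ and $x\mapsto P(y_2|x)$ proportional.*

*Then $P\in\tilde M_g$ only if $g$ is injective. That is, no reverse representation has $|X'|<|Y|$.*

*Proof.* If $P\in\tilde M_g$ and $g(y_1)=g(y_2)$, then by (1) columns $y_1$ and $y_2$ of $P$ are positive multiples of one vector. They remain proportional when each row $x$ is divided by $P(x)$, so A1 gives $y_1=y_2$. $\square$

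**Theorem 2.** *If A1 holds and $P\in M_f$ with $|Y'|<|X|$, then $\tilde d_g>d_f$ for every $g$ with $P\in\tilde M_g$.*

*Proof.* Such a $g$ is injective, so $\tilde d_g=|X||Y|-1=d_f+(|X|-|Y'|)(|Y|-1)>d_f$. $\square$

To pass from parameters to scores, we use Pearson's statistic and the squared Hellinger distance from $P$:

$$
\chi^2=\sum_{P(x,y)>0}\frac{\big(n(x,y)-mP(x,y)\big)^2}{mP(x,y)},\qquad
H^2(Q)=\sum_{x,y}\Big(\sqrt{Q(x,y)}-\sqrt{P(x,y)}\Big)^2.
$$

**Lemma 1.** *For every sample and every probability table $Q$,*

$$
\mathcal L(Q)\le\mathcal L(P)+2\chi^2-\frac m2H^2(Q). \tag{3}
$$

*Proof.* Consider a cell with count $n$ and with probabilities $p$ and $q$ under $P$ and $Q$. If $p>0$, put $e=mp$ and $u=\sqrt{q/p}-1$. Then $n\log(q/p)=2n\log(1+u)\le2nu$ and $m(q-p)=e(2u+u^2)$, so

$$
n\log\frac qp-m(q-p)\ \le\ 2(n-e)u-eu^2\ \le\ \frac{2(n-e)^2}{e}-\frac{eu^2}{2}.
$$

The second step is $\frac2e\left(n-e-\frac{eu}2\right)^2\ge0$, and in the last term $eu^2=m(\sqrt q-\sqrt p)^2$. If $p=0$, then $n=0$, and we use $-m(q-p)\le-\frac m2(\sqrt q-\sqrt p)^2$ instead. Now sum over all cells. The terms $m(q-p)$ add up to zero, leaving (3). $\square$

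**Theorem 3.** *Suppose that $P\in M_f$, and that $\tilde d_g>d_f$ for every $g$ with $P\in\tilde M_g$. Then there is a nonrandom $m_0$ such that every sample of size $m\ge m_0$ satisfies*

$$
\mathcal L^*(M_f)-\max_g\mathcal L^*(\tilde M_g)\ \ge\ \frac12\log m-2\chi^2. \tag{4}
$$

*Consequently, $M_f$ scores strictly higher than all reverse models with probability at least $1-4|X||Y|/\log m$, which tends to one.*

*Proof.* The union of the reverse models with $\tilde d_g\le d_f$ is compact and does not contain $P$, so $H^2\ge\delta$ on it for some $\delta>0$. Choose $m_0\ge2$ so that $m\delta\ge(d_f+1)\log m$ for all $m\ge m_0$. For such $m$, every $g$ and every $Q\in\tilde M_g$ satisfy

$$
mH^2(Q)+\tilde d_g\log m\ \ge\ (d_f+1)\log m. \tag{5}
$$

Indeed, the first term suffices when $\tilde d_g\le d_f$, and the second suffices otherwise. By (3), (5) and $P\in M_f$,

$$
\mathcal L(Q)-\frac{\tilde d_g}2\log m
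\ \le\ \mathcal L(P)-\frac{d_f+1}{2}\log m+2\chi^2
\ \le\ \mathcal L^*(M_f)-\frac12\log m+2\chi^2 .
$$

Maximizing over $Q$ and $g$ gives (4). A cell count has mean $mp$ and variance $mp(1-p)$, so $\mathbb E\chi^2\le|X||Y|$. Markov's inequality then gives $\Pr(\chi^2\ge\frac14\log m)\le4|X||Y|/\log m$. $\square$

Theorem 2 supplies the hypothesis of Theorem 3. Hence, under the HCR model and A1, the decision rule outputs $X\to Y$ with probability tending to one, which completes the proof of identifiability. As in the original, Theorem 3 itself assumes only the comparison of parameter counts, and not A1.

The original statement does not specify a mode of convergence, and (4) covers the other natural readings too. The proof of (4) never uses that the counts are integers, so it applies to the idealized counts $n=mP$, for which $\chi^2=0$. It also yields the following almost sure form, whose short proof is in the supplementary material.

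**Corollary 1.** *Under the hypotheses of Theorem 3, almost surely $\mathcal L^*(M_f)>\max_g\mathcal L^*(\tilde M_g)$ for all sufficiently large $m$.*

## 4 Example

A small case shows why both correction terms in (3) are needed. Nothing in this section is used in the proofs. The parameter count for a $3\times2$ table also appears in Leonelli [2026].

Let $X$ be uniform on $\{1,2,3\}$, and let $Y$ be binary with $P(Y=1|X=x)=\frac12,\frac12,\frac14$ for $x=1,2,3$. Then A1 holds, and the grouping $f$ that merges $1$ with $2$ has $d_f=4$. There are two reverse models.

**Constant $g$.** This is the independence model. It has three parameters, so the penalty favors it over $M_f$. It loses only through its misfit, which the term $\frac m2H^2(Q)$ records.

**Injective $g$.** This model has five parameters and contains every table. Its maximized log-likelihood exceeds that of $M_f$ by some $G\ge0$, where $2G$ is the likelihood ratio statistic for homogeneity of rows $1$ and $2$. By the theorem of Wilks [1938], $2G$ converges in law to a chi-square variable with one degree of freedom. So the fitted *reverse* likelihood is strictly larger with probability tending to one.

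If the penalty per parameter were $1$ instead of $\frac12\log m$, this reverse model would beat $M_f$ whenever $G>1$, an event of limiting probability about $0.157$. No argument that uses only the population likelihoods and the sign of the penalty difference can therefore prove the theorem for sampled data. Some control of sampling error is necessary, and the term $2\chi^2$ provides it.

## 5 Conclusion

Under A1, a reverse model that reproduces an HCR distribution cannot merge any values, and so it has more parameters than the causal model. Every reverse candidate therefore pays at least $\frac12\log m$ more than the true table, through either its misfit or its penalty. By Lemma 1, chance gives back at most $2\chi^2$, a single random variable of bounded mean that serves for all candidates at once.

## References

R. Cai, J. Qiao, K. Zhang, Z. Zhang and Z. Hao. Causal discovery from discrete data using hidden compact representation. In *NeurIPS*, 2018.

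I. Csiszár and Z. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Transactions on Information Theory*, 52, 2006.

E. Duarte and L. Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, 2021.

J. E. García and V. A. González-López. Minimal Markov models. arXiv:1002.0729, 2010.

E. Gassiat. Likelihood ratio inequalities with applications to various mixtures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 38, 2002.

E. Gassiat and R. van Handel. Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59, 2013. arXiv:1002.1280.

D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16, 1988.

P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *NIPS 21*, 2009.

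M. Leonelli. Staged directed acyclic graphs for context-specific causal discovery in health data. arXiv:2612.32378, 2026.

M. Leonelli and G. Varando. Context-specific causal discovery for categorical data using staged trees. In *AISTATS*, 2023. arXiv:2106.04416.

G. Schwarz. Estimating the dimension of a model. *Annals of Statistics*, 6, 1978.

S. Shimizu, P. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21, 1993.

S. S. Wilks. The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics*, 9, 1938.

## Supplementary Material

We use the standard dyadic blocking argument. It needs the Borel–Cantelli lemma and Doob's maximal inequality: a nonnegative submartingale $(Z_m)$ satisfies $\Pr(\max_{m\le N}Z_m\ge t)\le\mathbb EZ_N/t$ for $t>0$.

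*Proof of Corollary 1.* By (4), it suffices to show that $\chi^2=o(\log m)$ almost surely. Fix a cell of probability $p>0$, and let $S_m$ be its count among the first $m$ observations minus $mp$. This is a sum of independent centered variables bounded by one in absolute value. Hence $S_m^4$ is a submartingale, and $\mathbb ES_m^4\le m+3m(m-1)\le3m^2$. For $\varepsilon>0$ and $k\ge1$, Doob's inequality gives

$$
\Pr\Big(\max_{m\le2^k}S_m^2\ge\varepsilon k2^k\Big)\le\frac{3}{\varepsilon^2k^2}.
$$

These bounds are summable in $k$. Taking $k=\lceil\log_2m\rceil$, the Borel–Cantelli lemma shows that almost surely $S_m^2<2\varepsilon m(1+\log_2m)$ for all large $m$. Letting $\varepsilon\to0$ along a sequence gives $S_m^2/(mp)=o(\log m)$ almost surely. Finally, $\chi^2$ is a sum of finitely many such terms. $\square$
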